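# Accelerated SGD for Non-Lipschitz Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-pass stochastic optimization over a convex body in $\mathbb R^d$, for convex losses that need not be smooth, strongly convex or Lipschitz. Given a self-concordant barrier with parameter $\nu=O(d)$, we construct an accelerated method that stores two vectors and uses one stochastic subgradient per sample. After $n$ samples its last iterate has excess risk
$$\tilde O\Big(\frac{d\nu A}{n^2}+\frac{\sqrt{d\nu}\,B}{n}+\frac{\sigma^2d}{n}\Big),$$
where $A$, $B$ and $\sigma$ are affine-invariant constants that can be finite even when gradients are unbounded. As a consequence, log-optimal portfolios and mixture weights can be learned at the minimax rate $\tilde O(d/n)$ in $\tilde O(d)$ time per sample, for every data distribution. Earlier methods of this cost guarantee $\tilde O(\sqrt{d/n})$. A lower bound shows that the last two terms are optimal whenever they improve on the unaccelerated rate.

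## 1 Introduction

A method that reads each sample once and updates a few vectors is as cheap as learning can be. Its error has a bias part, due to the starting point, and a variance part, due to noise. For least squares, Varre and Flammarion (2022) showed that momentum improves the first without harming the second. They divide the aggressive step size of Nesterov's method by a dimension factor and obtain the rate $d/n^2+\sigma^2d/n$. Their analysis follows the covariance of a linear recursion, and they ask for an extension to smooth or self-concordant-like losses.

The basic self-concordant loss is $-\log\langle v,x\rangle$ on the simplex. It governs portfolio selection, the estimation of mixture weights and, in matrix form, quantum state tomography. Its gradient and Hessian are unbounded. Keeping all coordinates above $1/n$ still leaves a Lipschitz constant $G$ of order $n$, so even a bound of the form $G/n$ says nothing. Known methods either have linear cost per sample and the slow rate $\sqrt{d/n}$, or reach a $1/n$ rate through matrix computations or high-dimensional integration.

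We show that linear cost and the fast rate are compatible. This follows from a general acceleration theorem in the geometry of a barrier. The algorithm is dual averaging with momentum, with one main change: it *rejects* each gradient at random, with a probability that depends on the inner product between the gradient and the momentum. A volume argument shows that rejection cancels the accumulated gradient noise, up to a total that is only logarithmic in $n$.

**Contributions.**

- In Section 2, we give affine-invariant assumptions and the algorithm.
- In Section 3, we prove the rate above for the last iterate, with high probability.
- In Section 4, we deduce the rate $\tilde O(d/n)$ for all exp-concave losses, with no gradient bound. For the logarithmic loss, the time to reach accuracy $\epsilon$ drops from $\tilde O(d^2/\epsilon^2)$ to $\tilde O(d^2/\epsilon)$.
- In Section 5, we prove a lower bound that holds for every estimator, whatever its memory.

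### 1.1 Related Work

**Accelerated stochastic approximation.** Bach and Moulines (2013) obtained the rate $1/n$ for least squares without strong convexity. The bias was accelerated by Jain et al. (2018) under strong convexity, and by Varre and Flammarion (2022) without it. Chen, Ding and Fang (2026) treat generalized linear losses whose second derivative is bounded above and below.

**Exp-concave and logarithmic losses.** The Online Newton Step (Hazan et al., 2007) needs bounded gradients and a $d\times d$ matrix. Koren (2013) asked for cheaper stochastic methods, and Wang, Zhao and Zhou (2025) reach time $\tilde O(d^3/\epsilon)$, again with bounded gradients.

Removing the gradient bound is a separate difficulty (van Erven et al., 2020). The logarithmic regret of Cover (1991) has been approached by increasingly efficient methods (Zimmert et al., 2022; Jézéquel et al., 2022; arXiv:2612.38058). These also handle adversarial data, which we do not. The linear-cost methods we know of have the rate $\tilde O(\sqrt{d/n})$ (Nesterov, 2011; Orseau et al., 2017; Tsai et al., 2024).

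**Origins of the technique.** We borrow several ideas.

- Dual averaging with a barrier is due to Nesterov (2011), and querying gradients at a running average follows Cutkosky (2019).
- Exponential clocks and step lengths appear in Even et al. (2021) and Zhang and Cutkosky (2024).
- The rejection rule is modelled on the self-balancing walk of Alweiss et al. (2021).
- Offsetting gradient noise by friction or by random bounces is familiar in sampling (Chen, Fox and Guestrin, 2014; Bouchard-Côté et al., 2018).
- Our volume lemma is a change of measure in the spirit of Jarzynski (1997).

## 2 Setup: Stochastic Barrier Acceleration for Convex Losses

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. We observe i.i.d. samples $\xi_1,\xi_2,\dots$. Each loss $f(\cdot,\xi)$ is convex on $\mathcal X$ and may be $+\infty$ on the boundary. We assume that the risk $\mathcal R(x)=\mathbb E f(x,\xi)$ has a minimizer $x_*\in\mathcal X$, and that $f(x,\xi)$ is integrable at $x_*$ and at all interior points.

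For interior $x$, let $g(x,\xi)$ be a measurable subgradient, and define
$$F(x)=\mathcal R(x)-\mathcal R(x_*),\qquad N(x,\xi)=f(x,\xi)-f(x_*,\xi),\qquad M(x,\xi)=\max_{y\in\mathcal X}\langle g(x,\xi),y-x\rangle .$$

**Barrier.** Let $\psi$ be a $\nu$-self-concordant barrier for $\mathcal X$, with $\nu\ge1$, and put $m=d+\nu$. A ball has a barrier with $\nu=1$, a simplex has one with $\nu=d+1$, and every convex body has one with $\nu=O(d)$ (Nesterov and Nemirovskii, 1994). We use affine coordinates in which $\psi$ is minimized at $0$ and $\nabla^2\psi(0)=I$. The mirror map is
$$z(\theta)=\arg\max_y\{\langle\theta,y\rangle-\psi(y)\}.$$

**Assumption 1 (Relative Scale).** There are $A,B\ge0$, not both zero, such that for every interior $x$,
$$\mathbb E\exp\big(M(x,\xi)/S(x)\big)\le e,\qquad\text{where } S(x)=\sqrt{B^2+AF(x)}.$$
If $S(x)=0$, this means that $M(x,\xi)=0$ almost surely.

**Assumption 2 (Noise Level).** There is $\sigma\ge0$ such that for every interior $x$,
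$$\mathbb E\min\big\{N(x,\xi)^2/\sigma^2,\ |N(x,\xi)|\big\}\le3F(x).$$
If $\sigma=0$, the minimum is $|N|$.

**Discussion of assumptions.** The quantity $M$ measures only how far the linearized loss can *increase* over $\mathcal X$. It can stay bounded while the gradient blows up. Assumption 1 holds with $A=0$ for every convex loss with values in $[0,B]$, since $\langle g,y-x\rangle\le f(y,\xi)-f(x,\xi)$.

Assumption 2 holds with $\sigma=0$ under interpolation, that is, when $x_*$ minimizes every loss. It follows from the Bernstein condition $\mathbb EN^2\le3\sigma^2F$, and from the central condition $\mathbb Ee^{-N/\sigma^2}\le1$ (van Erven et al., 2015).

If $e^{-\lambda f(\cdot,\xi)}$ is concave on $\mathcal X$, both assumptions hold with $A=0$ and $B=\sigma^2=1/\lambda$. The claims that are not immediate are checked in App. A.2.

**Algorithm.** Fix a horizon $n$ and a confidence level $\eta\in(0,1)$, and set
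$$L=10\log\frac{10nm}{\eta},\qquad \tau=\frac{\nu}{1000\,mL},\qquad h=\frac{\sqrt{\nu/m}}{1000\,L^2}.$$
Note that $L\ge29$. The rejection rule uses the functions
$$c_0(p)=\int_0^p\big(1-e^{2L(8|u|-1)}\big)_+du,\qquad c(p)=\begin{cases}c_0(p)&\text{if }p\ge-2-hL/\tau,\\-1&\text{otherwise.}\end{cases}$$
Thus $c_0$ is a smoothed clipping to $[-1/8,1/8]$. Given step sizes $\alpha,\beta\in(0,\infty]$, not both infinite, let
$$\gamma(s)=\min\{\alpha(1+s),\beta\},\qquad\Gamma(s)=\gamma(0)+\int_0^s\gamma(u)\,du .$$

Draw $x_0$ and $\theta_0$ independently and uniformly from the centered balls of radii $1/2$ and $1$, and set $T_0=0$. For $k\ge1$, draw $T_k-T_{k-1}$ and $\ell_k$ as independent standard exponential variables, and update
$$
\begin{aligned}
x_k&=z(\theta_{k-1})+\Big(\frac{\Gamma(T_{k-1})}{\Gamma(T_k)}\Big)^2\big(x_{k-1}-z(\theta_{k-1})\big),\\
a_k&=\gamma(T_k)\,g(x_k,\xi_k),\qquad \pi_k=\tfrac12+\tfrac12\,c\big(\langle a_k,z(\theta_{k-1})-x_k\rangle/\tau\big),\\
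\theta_k&=\begin{cases}\theta_{k-1}-\ell_ka_k&\text{with probability }\pi_k,\\ \theta_{k-1}&\text{otherwise.}\end{cases}
\end{aligned}\tag{1}
$$
The state consists of two vectors and a clock. Each step uses one subgradient, one mirror map and $O(d)$ further operations on real numbers.

## 3 Convergence of the Last Iterate

**Theorem 1.** *Consider Algorithm (1) under Assumptions 1 and 2, with step sizes satisfying*
$$96\,\nu L^3A\,\alpha\le h^2,\qquad 2LB\,\beta\le h,\qquad16\,\sigma^2\beta\le\tau, \tag{2}$$
*where $0\cdot\infty=0$. With probability at least $1-\eta-2e^{-n/6}$, we have $F(x_k)\le12\nu L/\Gamma(T_k)$ for all $k\le n$, and*
$$\mathcal R(x_n)-\mathcal R(x_*)\le\max\Big\{\frac{96\,\nu L}{\alpha n^2},\ \frac{48\,\nu L}{\beta n}\Big\}.$$

The proof is in App. B.1. Substituting the largest step sizes allowed by (2) gives the following rate.

**Corollary 2.** *For an absolute constant $C$, with the same probability,*
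$$\mathcal R(x_n)-\mathcal R(x_*)\le C\Big(\frac{m\nu A\,L^8}{n^2}+\frac{\sqrt{m\nu}\,B\,L^4}{n}+\frac{\sigma^2m\,L^2}{n}\Big).$$

The constants and powers of $L$ were chosen to keep the proof short, and they are too large to guide practical tuning. In the comments below, $\nu=O(d)$.

**Acceleration of the bias.** When $M\le B$, barrier dual averaging has the rate $\tilde O(B\sqrt{\nu/n})$ (Nesterov, 2011). The second term of Corollary 2 is this rate with $n$ replaced by $n^2/d$. The same substitution turns the $1/n$ bias of SGD on least squares into $d/n^2$. So the speedup found for quadratics, which begins after $d$ samples, does not depend on the quadratic structure.

**Comparison with Varre and Flammarion (2022).** Consider least squares on a ball of radius $D$, so that $\nu=1$. Suppose that the features have covariance $H$ and are sub-Gaussian after whitening, and that the noise is independent, centered and $\sigma_0$-sub-Gaussian. Then we can take
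$$A=O(D^2\operatorname{tr}H),\qquad B=O(\sigma_0D\sqrt{\operatorname{tr}H}),\qquad\sigma=O(\sigma_0).$$
For $\sigma_0=0$, we recover their last-iterate rate $dD^2\operatorname{tr}H/n^2$ up to logarithms. With noise, our last iterate keeps converging, whereas their last-iterate bound levels off. Their *averaged* iterate has no term in $B$ and needs only fourth moments, so it remains the better result for quadratics.

## 4 Logarithmic Loss

**Corollary 3.** *Let the losses be $\lambda$-exp-concave on a convex body, and let $\nu=O(d)$. With probability at least $1-\eta-2e^{-n/6}$,*
$$\mathcal R(x_n)-\mathcal R(x_*)=O\Big(\frac{d\,L^4}{\lambda n}\Big).$$

This is Corollary 2 with $A=0$ and $B=\sigma^2=1/\lambda$. No gradient bound, diameter or condition number appears, even inside the logarithm.

- **Portfolios and mixtures.** Let $\mathcal X$ be the simplex on $d+1$ coordinates, with $\psi(x)=-\sum_i\log x_i$. Let $f(x,v)=-\log\langle v,x\rangle$ for a nonzero vector $v\ge0$ with an arbitrary distribution. We may normalize $\max_iv_i=1$, which gives integrability and the existence of $x_*$. Here $\lambda=1$, and $z_i(\theta)=1/(\mu-\theta_i)$ for a scalar $\mu$ found by bisection (Remark 8). Excess risk $\epsilon$ therefore takes $\til{O}(d/\epsilon)$ samples and $\tilde O(d^2/\epsilon)$ time, compared with the time $\tilde O(d^2/\epsilon^2)$ of Tsai et al. (2024).

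- **Optimality.** For one-hot $v$, this is distribution estimation in Kullback–Leibler divergence, whose minimax rate has order $d/n$ (Braess and Sauer, 2004). Up to logarithms, our running time is that of reading the necessary number of dense samples.

- **Sequential play.** The portfolio $x_k$ is chosen before $v_k$ is seen, and here $\Gamma(s)=\beta(1+s)$. On the event of Theorem 1, we get $\sum_{k\le n}F(x_k)\le O(dL^4)\sum_{k\le n}(1+T_k)^{-1}$. The last sum has mean $O(\log en)$.

- **Quantum state tomography.** For $r\times r$ density matrices and losses $-\log\operatorname{tr}(Vx)$ with $V\succcurlyeq0$, the log-determinant barrier gives $d=r^2-1$ and $\nu=r$. The rate is $\tilde O(r^2/n)$ for any distribution of measurements. The method stores $O(r^2)$ numbers and computes one eigendecomposition per sample, whereas a Hessian has order $r^4$ entries.

## 5 Lower Bound and Open Questions

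The next lemma extends the one-hot construction of Jain et al. (2018) and Varre and Flammarion (2022) to all $n\ge d$, by making informative samples rare.

**Lemma 4.** *Let $\nu$ divide $d$, and let $\mathcal X$ be the product of $\nu$ unit balls of dimension $d/\nu$, which has a $\nu$-self-concordant barrier. Let $n\ge d$, $B>0$ and $\sigma\ge0$. For every estimator $\hat x$ that sees $n$ sampled loss functions in full, there is a distribution satisfying $M\le B$ and Assumption 2 for which*
$$\mathbb EF(\hat x)\ge\frac1{128}\min\Big\{B\sqrt{\frac\nu n},\ \frac{\sqrt{d\nu}\,B+\sigma^2d}{n}\Big\}.$$

The proof is in App. B.2. On this class, the better of barrier dual averaging and Algorithm (1) is minimax optimal up to logarithms, in all of $d,\nu,B,\sigma$ and $n$.

The lemma does not address the term in $A$. We also leave open the right power of the logarithm, and adaptation to unknown $A$, $B$ and $\sigma$.

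## 6 Proof Technique

**Continuous time.** The $T_k$ form a Poisson process of rate one. For $s\in[T_k,T_{k+1})$, let $\theta(s)=\theta_k$, and interpolate the $x_k$ by the continuous solution of
$$\dot x=\frac{2\gamma}{\Gamma}\big(z(\theta)-x\big).\tag{3}$$

**Truncation.** Call $\xi$ *regular at $x$* if $M(x,\xi)\le LS(x)$ and $N(x,\xi)\le L^2S(x)$. No sample is regular outside the interior of $\mathcal X$. We analyze the process in which the gradients of irregular samples are replaced by zero. It agrees with (1) with high probability.

For a time $s$, a state $(x,\theta)$ and a sample $\xi$, define
$$a=\gamma(s)\,g\,\mathbf 1_{\rm reg},\qquad w=\frac{\gamma(s)}\tau\max\{N,-M\}\,\mathbf 1_{\rm reg},\qquad j=-w\,\mathbf 1\{|w|\le1/16\},$$
$$p_u=\langle a,z(\theta-ua)-x\rangle/\tau,\qquad p=p_0 .$$
Neither $a$ nor $j$ depends on $\theta$.

**Noise minus friction.** The usual analysis of dual averaging pays a squared local norm of $a$ at every step. Accepting with probability about $(1+p)/2$ subtracts a friction term proportional to $p^2$. We collect the difference between the two in a weight $Z$.

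Let $Z(0)=1$. Between samples, let
$$\tfrac{d}{ds}\log Z=\tfrac12\mathbb E_\xi[c(p)-j].$$
At an accepted step of length $\ell$, multiply $Z$ by $(1+j)\exp(-\int_0^\ell c(p_u)\,du)$. A rejected step leaves $Z$ unchanged.

**Lemma 5 (Volume).** *Let $v_0$ be the volume of the support of $(x_0,\theta_0)$. For every $s\ge0$ and every Borel set $U\subset\mathbb R^{2d}$,*
$$\mathbb E\big[Z(s)\,\mathbf 1\{(x(s),\theta(s))\in U\}\big]\le\Big(\frac{\Gamma(s)}{\Gamma(0)}\Big)^{2d}\frac{\operatorname{vol}(U)}{v_0}.$$

The state stays in a ball of polynomial radius, so $\log Z=O(dL)$ with high probability. This is where the dimension enters.

**The remaining drift.** Put $q(p)=p-c_0(p)$ and $\phi(w)=\min\{2w^2,|w|/8\}$. Once $\log Z$ is removed, an accepted step changes the rescaled energy essentially by
$$J=-\int_0^\ell\big(q(p_{u\wedge L})+w\big)\,du-\log(1+j).$$

**Lemma 6 (One Step).** *Suppose that $x$ is interior and $\gamma(s)LS(x)\le h$. Then, for every $\theta$ and $\xi$,*
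$$p-c(p)+j+\big(1+c(p)\big)\frac{\mathbb E_\ell\, e^{\tau J}-1}{\tau}\le-w+\tfrac43\phi(w)+e^{-L}.$$

This lemma is where unbounded gradients are handled. The gradient is computed at $x$ but applied at $z(\theta)$, and the local norms at these two points can be very different. However, the local norm at $z(\theta)$ can be large only if $p$ is very negative. In that case $x$ is already moving downhill for this sample, fast enough to pay for rejecting it.

Both lemmas are proved in App. C.

## 7 Conclusion

The dimension-dependent acceleration of SGD extends from least squares to convex losses with unbounded gradients. Random rejection supplies the damping, and a volume bound replaces the covariance recursion. For the logarithmic loss, this gives the minimax rate in one pass at nearly linear cost per sample. It would be interesting to know how much of this survives with dependent or adversarial data.

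## Appendix A. Further Setup and Preliminaries

**Organization.** App. A collects geometric facts and checks the examples. App. B proves Theorem 1 from Lemmas 5 and 6, and then proves the lower bound. App. C proves the two lemmas.

### A.1 Preliminaries

We use three standard facts about barriers (Nesterov, 2004, Sections 4.1–4.2).

- **(B1)** The Hessian of $\psi$ is positive definite. The map $z(\cdot)$ is $C^1$ on $\mathbb R^d$, with Jacobian $\nabla^2\psi(z(\theta))^{-1}$.
- **(B2)** For interior $z$, the Dikin ellipsoid $\{y:\langle y-z,\nabla^2\psi(z)(y-z)\rangle\le1\}$ lies in $\mathcal X$. In our coordinates, $\mathcal X$ contains the unit ball and lies in the ball of radius $\nu+2\sqrt\nu\le3\nu$.
- **(B3)** For interior $x$ and $y\in\mathcal X$, we have $\langle\nabla\psi(x),y-x\rangle\le\nu$. Integrating gives $\psi(ty)-\psi(0)\le\nu\log\frac1{1-t}$ for $t\in[0,1)$.

Since $\gamma(s)/(1+s)$ is nonincreasing,
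$$\gamma(s)\le(1+s)\gamma(0),\qquad\tfrac12(1+s)\gamma(s)\le\Gamma(s)\le(1+s)^2\Gamma(0).\tag{4}$$

Let $\rho=(3n)^{-4}/2$, and let $\mathcal X_\rho$ be the set of points whose $\rho$-ball lies in $\mathcal X$. By (3), $x(s)$ is a convex combination of $x_0$ and a point of $\mathcal X$, with weight $(\Gamma(0)/\Gamma(s))^2$ on $x_0$. Hence $x(s)\in\mathcal X_\rho$ for $s\le2n$. On $\mathcal X_\rho$, we have $\|g\|\le M/\rho$.

**Lemma 7.** *For $x\in\mathcal X_\rho$:*

*(a) $\mathbb EN_+\le LS(x)$ and, under (2), $\gamma(0)LS(x)\le1$;*

*(b) $\mathbb P(\xi\text{ irregular})\le2e^{1-L}$ and $\mathbb E[(M+N)\mathbf 1_{\rm irreg}]\le2L(1+L)e^{1-L}S(x)$.*

*Proof.* Let $y_t=x_*+t(x-x_*)$ and $\kappa=\rho/(6\nu)$. Then $y_{1+\kappa}\in\mathcal X$. So for $0<t\le1$,
$$\langle g(y_t,\xi),x-x_*\rangle\le\frac{M(y_t,\xi)}{1+\kappa-t}.$$
Convexity gives $f(x_*,\xi)\ge\lim_{t\downarrow0}f(y_t,\xi)$. Integrating, we obtain
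$$N(x,\xi)_+\le\int_0^1\frac{M(y_t,\xi)}{1+\kappa-t}\,dt .$$
The total weight in this integral is $\log(1+1/\kappa)\le L$, and $S(y_t)\le S(x)$ by convexity of $F$. Jensen's inequality and Assumption 1 give
$$\mathbb E\exp\big(N_+/(LS(x))\big)\le e .$$
Hence $F(x)\le\mathbb EN_+\le LS$. It follows that $LS\le LB+L\sqrt{ALS}$, so $LS\le2LB+L^2A$. Together with (2), this proves (a).

For (b), the variable $U=\max\{M,N_+/L\}/S$ satisfies $\mathbb Ee^U\le2e$, and irregularity means $U>L$. Now use Markov's inequality, together with $M+N\le(1+L)SU$ and $U\mathbf 1\{U>L\}\le Le^{U-L}$. If $S=0$, then $M=N_+=0$ almost surely and all claims are trivial. ∎

### A.2 Checking the assumptions

**Central condition.** For all real $y$, we have $e^{-y}-1+y\ge\frac13\min\{y^2,|y|\}$. Take $y=N/\sigma^2$ and use $\mathbb Ee^{-y}\le1$ to obtain Assumption 2.

**Exp-concavity.** The tangent inequality gives
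$$0\le e^{-\lambda f(y,\xi)}\le e^{-\lambda f(x,\xi)}\big(1-\lambda\langle g,y-x\rangle\big),$$
so $M\le1/\lambda$. Concavity also gives
$$0\ge-\lambda F\big(x_*+t(x-x_*)\big)\ge\mathbb E\log\big(1+t(e^{-\lambda N}-1)\big).$$
Divide by $t$ and let $t\downarrow0$. Monotone convergence yields the central condition $\mathbb Ee^{-\lambda N}\le1$.

**Least squares.** If $N=N_1+N_2$ with $N_1\ge0$, and $\sigma>0$, then
$$\min\{N^2/\sigma^2,|N|\}\le2N_1+N_2^2/\sigma^2.\tag{5}$$
To see this, consider the function equal to $y^2/\sigma^2$ for $|y|\le\sigma^2$ and to $2|y|-\sigma^2$ otherwise. It is 2-Lipschitz, and it lies between $\min\{y^2/\sigma^2,|y|\}$ and $y^2/\sigma^2$.

For $f=\frac12(\langle v,x\rangle-b)^2$ with $b=\langle v,x_*\rangle+\varepsilon$, take $N_1=\frac12\langle v,x-x_*\rangle^2$ and $N_2=-\varepsilon\langle v,x-x_*\rangle$. Then (5) gives Assumption 2 with $\sigma^2=2\mathbb E\varepsilon^2$. Assumption 1 follows from $M\le2D\|v\|(|\langle v,x-x_*\rangle|+|\varepsilon|)$, because a product of sub-Gaussian variables is subexponential.

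## Appendix B. Proof of the Main Results

### B.1 Proof of Theorem 1

We work with the truncated process of Section 6. Let $\zeta$ be the minimum of $2n$, $T_n$ and the first time at which $\Gamma(s)F(x(s))\ge12\nu L$. This last quantity is continuous in $s$, and it is initially at most $1$ by Lemma 7.

By (4), $\gamma^2/\Gamma\le2\alpha$. So for $s\le\zeta$, condition (2) gives
$$\gamma^2L^2S(x)^2\le\beta^2L^2B^2+24\,\alpha\nu L^3A\le h^2 .\tag{6}$$
Lemma 6 therefore applies up to time $\zeta$.

**A supermartingale.** Let $Y(0)=0$, and let $Y$ jump by $J$ at accepted steps. Between samples, let
$$\dot Y=\frac d{ds}\Big[\frac{\Gamma F(x)}{4\tau}-\log Z\Big].$$
Between samples, $x$ moves along a segment, and $\mathbb E_\xi g$ is a subgradient of the convex function $F$. By (3), for almost every $s$,
$$2\dot Y=\frac{\gamma F}{2\tau}+\frac\gamma\tau\mathbb E\langle g,z(\theta)-x\rangle-\mathbb E[c(p)-j]\le\frac{\gamma F}{2\tau}+\frac\gamma\tau\mathbb E[M\mathbf 1_{\rm irreg}]+\mathbb E[p-c(p)+j].$$

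By the compensation formula for the Poisson process, the drift of $e^{\tau Y}$ is $\Lambda e^{\tau Y}$, where
$$\Lambda=\tau\dot Y+\mathbb E\big[\tfrac12(1+c(p))(e^{\tau J}-1)\big].$$
Lemma 6 gives
$$2\Lambda\le\tfrac12\gamma F+\gamma\,\mathbb E[M\mathbf 1_{\rm irreg}]-\tau\,\mathbb Ew+\tfrac43\tau\,\mathbb E\phi(w)+\tau e^{-L}.$$

The definition of $w$ gives $\tau\,\mathbb Ew\ge\gamma F-\gamma\,\mathbb E[N\mathbf 1_{\rm irreg}]$. Also $|w|\le\gamma|N|/\tau$ and $16\sigma^2\gamma\le\tau$, so Assumption 2 gives
$$\tau\,\mathbb E\phi(w)\le\tfrac18\gamma\,\mathbb E\min\{N^2/\sigma^2,|N|\}\le\tfrac38\gamma F .$$
The terms in $\gamma F$ cancel. By Lemma 7(b) and (6),
$$2\Lambda\le\big(2e(1+L)h+\tau\big)e^{-L}\le e^{-L}.$$

Thus $\exp(\tau Y(s)-se^{-L}/2)$, stopped at $\zeta$, is a nonnegative local supermartingale. Hence
$$\mathbb Ee^{\tau Y(\zeta)}\le e.\tag{7}$$

**The weight at time $\zeta$.** For $s\le2n$, Lemma 5, (B2) and (4) give
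$$\mathbb E\big[Z(s)\mathbf 1\{\|\theta(s)\|\le e^L\}\big]\le\big((3n)^4\cdot6\nu\cdot e^L\big)^d\le e^{2dL}.$$
Conditionally on the past at $\zeta$, no sample arrives in $(\zeta,\lceil\zeta\rceil]$ with probability at least $1/e$. In that case $\theta$ is unchanged, and $Z(\lceil\zeta\rceil)\ge Z(\zeta)/e$ because $|c-j|\le2$. Summing over the possible values of $\lceil\zeta\rceil$,
$$\mathbb E\big[Z(\zeta)\mathbf 1\{\|\theta(\zeta)\|\le e^L\}\big]\le e^2(2n+1)e^{2dL}.\tag{8}$$

**The energy.** Let $\bar x=(1-e^{-L})x_*$, and define
$$K(\theta)=\max_y\{\langle\theta,y-\bar x\rangle+\psi(\bar x)-\psi(y)\}\ge0,\qquad V(s)=K(\theta(s))+\tfrac14\Gamma(s)F(x(s)).$$
Then $\nabla K(\theta)=z(\theta)-\bar x$. By (B2), (B3) and Lemma 7, we have $V(0)\le\nu L+6\nu+1/4$.

Convexity gives
$$\langle g,x-\bar x\rangle\ge f(x,\xi)-f(\bar x,\xi)\ge N(x,\xi)-e^{-L}N(0,\xi),$$
and the definition of $M$ gives $\langle g,x-\bar x\rangle\ge-M$. So at an accepted step,
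$$K(\theta-\ell a)-K(\theta)\le-\tau\int_0^\ell(p_u+w)\,du+\ell\gamma e^{-L}N(0,\xi)_+ .$$

If $\ell\le L$, the jump of $Y+\log Z$ is $-\int_0^\ell(q(p_u)+c(p_u)+w)\,du$. This is at least $-\int_0^\ell(p_u+w)\,du$, because $c\le c_0$. Between samples, $V$ and $\tau(Y+\log Z)$ have the same derivative. Therefore, if $\ell_k\le L$ for all $k\le n$,
$$V(\zeta)\le V(0)+\tau Y(\zeta)+\tau\log Z(\zeta)+W,\qquad W=e^{-L}\gamma(2n)\sum_{k\le n}\ell_kN(0,\xi_k)_+ .\tag{9}$$
Lemma 7(a) at $x=0$ and (4) give $\mathbb EW\le3n^2e^{-L}$.

**Combining the bounds.** Consider the following five events.

1. $\ell_k\le L$ for all $k\le n$.
2. Every sample with $k\le n$ and $T_k\le2n$ is regular.
3. $W\le1$.
4. $\tau Y(\zeta)\le L$.
5. $\log Z(\zeta)\le3dL$ or $\|\theta(\zeta)\|>e^L$.

By Lemma 7, (7), (8) and Markov's inequality, they all hold except with probability at most $40n^2e^{-L}\le\eta$.

Suppose that they hold. By (6), $\|a_k\|\le h/\rho$ up to time $\zeta$. So $\|\theta(\zeta)\|\le1+nLh/\rho\le e^L$, and event 5 gives $\log Z(\zeta)\le3dL$. Now (9) yields
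$$\tfrac14\Gamma(\zeta)F(x(\zeta))\le\nu L+6\nu+\tfrac14+L+3\tau dL+1<3\nu L .$$
The threshold is therefore never reached, and $\zeta=\min\{2n,T_n\}$. By event 2, the truncated process equals Algorithm (1) up to this time.

Finally, Chernoff's bound gives $n/2\le T_n\le2n$ except with probability $2e^{-n/6}$. In that case $\zeta=T_n$, and (4) gives $\Gamma(T_n)\ge\min\{\alpha n^2/8,\beta n/4\}$. ∎

**Remark 8 (Inexact mirror map).** One may replace $z$ by any measurable map into $\mathcal X$ within distance $e^{-5L}$ of it. The proof of Lemma 5 uses only measurability of $z$. Up to time $\zeta$, each $p_u$ changes by at most $he^{-5L}/(\rho\tau)\le e^{-4L}$. Since $q$ is 1-Lipschitz, this adds $O(e^{-4L})$ to the bound of Lemma 6 and $O(nLe^{-4L})$ to (9), and both are absorbed by the slack above. On the simplex, $O(L)$ bisection steps for $\mu-\max_i\theta_i\in[1,d+1]$, followed by normalization, reach this accuracy.

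### B.2 Lower Bound

Set
$$\delta=\sqrt{\nu/d},\qquad\kappa=\max\big\{\sqrt{d/n},\ \min\{1,B\delta/\sigma^2\}\big\}\le1,\qquad\pi=\frac1{4\kappa^2n}\le\frac1{4d}.$$
Fix $\omega\in\{\pm1\}^d$. Each coordinate $i$ is selected with probability $\pi$, and with the remaining probability the loss is zero. When $i$ is selected, draw a sign $y$ with mean $\kappa\omega_i$, and let the loss be $\frac B2|x_i-y\delta|$. Then $M\le B$, and $x_*=\delta\omega\in\mathcal X$ is a minimizer.

**Noise level.** If $\kappa=1$, then $N\ge0$ and Assumption 2 holds. Otherwise $\kappa\ge B\delta/\sigma^2$. Let $x'$ be the projection of $x_i$ onto $[-\delta,\delta]$. Then $N=N_1+N_2$ with
$$N_1=\tfrac B2|x_i-x'|,\qquad N_2=\tfrac B2y(\omega_i\delta-x').$$
Conditionally on $i$, $|N_2|\le B\delta$ is deterministic and $\mathbb EN_2=\kappa|N_2|$. So $N_2^2/\sigma^2\le\mathbb EN_2$, and (5) gives Assumption 2.

**Testing.** We use Assouad's argument. If $\omega_i\hat x_i\le0$, coordinate $i$ contributes at least $\pi\kappa B\delta/2$ to $F(\hat x)$.

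Two sign vectors that differ only at $i$ give one-sample laws with Hellinger affinity
$$1-\pi\big(1-\sqrt{1-\kappa^2}\big)\ge1-\pi\kappa^2 .$$
The average error of any test between two laws is at least a quarter of their squared affinity. For uniform $\omega$, it follows that
$$\mathbb P(\omega_i\hat x_i\le0)\ge\tfrac14(1-\pi\kappa^2)^{2n}\ge\tfrac18 .$$
Summing over $i$, some $\omega$ satisfies
$$\mathbb EF(\hat x)\ge\frac{d\delta B}{64\kappa n}=\frac1{64}\min\Big\{B\sqrt{\frac\nu n},\ \frac{\max\{\sqrt{d\nu}\,B,\ \sigma^2d\}}{n}\Big\}.$$
This proves Lemma 4. ∎

## Appendix C. Technical Lemmas

### C.1 Proof of Lemma 5

**One weighted update.** Fix $s,x,\xi$, and a measurable function $\Phi\ge0$. Put
$$b(\theta)=1+c\big(\langle a,z(\theta)-x\rangle/\tau\big)\ge0 .$$
Integrate the weighted update against Lebesgue measure in $\theta$. Including the density $e^{-\ell}$ of the step length, accepted steps contribute
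$$\frac{1+j}2\int\!\!\int_0^\infty b(\theta)\,e^{-\int_0^\ell b(\theta-ua)du}\,\Phi(\theta-\ell a)\,d\ell\,d\theta .$$
After the substitution $\theta'=\theta-\ell a$, this equals
$$\frac{1+j}2\int\Phi(\theta')\Big[\int_0^\infty b(\theta'+\ell a)\,e^{-\int_0^\ell b(\theta'+ua)du}\,d\ell\Big]d\theta' .$$
The inner integrand is minus the derivative of the exponential, so the bracket is at most one. Rejected steps contribute $\int\frac12(1-c(p))\,\Phi\,d\theta$.

Now average over $\xi$. The weighted update maps Lebesgue measure on $\mathbb R^{2d}$ to a measure with density at most
$$r(s,x,\theta)=1-\tfrac12\mathbb E_\xi[c(p)-j].$$

**Motion between samples.** From time $t$ to time $s$, the flow (3) keeps $\theta$ fixed and contracts $x$ affinely. It multiplies volume by $(\Gamma(t)/\Gamma(s))^{2d}$. The probability of seeing no sample is $e^{-(s-t)}$, and meanwhile $Z$ is multiplied by $\exp\int_t^s(1-r)$. The product of these two factors is $\exp(-\int_t^sr)$, with $r$ evaluated along the flow.

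**Induction.** Let $D(s)=(\Gamma(s)/\Gamma(0))^{2d}/v_0$. We claim that the $Z$-weighted law at time $s$, restricted to paths with at most $k$ samples, has density at most $D(s)$.

Fix an endpoint, and let $r_t$ be the value of $r$ along the flow run backward from it. Paths with no sample contribute density at most $D(s)\exp(-\int_0^sr_u\,du)$. This proves the claim for $k=0$.

For $k\ge1$, decompose the other paths according to the time $t$ of their last sample. By induction, the weighted density just before that sample is at most $D(t)$. Just after it, the density is at most $D(t)r_t$. The total density at time $s$ is therefore at most
$$D(s)\Big[e^{-\int_0^sr_udu}+\int_0^sr_t\,e^{-\int_t^sr_udu}\,dt\Big]=D(s).$$
Letting $k\to\infty$ proves the lemma. ∎

### C.2 Proof of Lemma 6

For an irregular sample, $a$, $w$ and the left-hand side all vanish. Suppose now that the sample is regular. Then
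$$\gamma M\le h,\qquad\tau|w|\le hL\le1/2000 .$$
If $p<-2-hL/\tau$, the left-hand side is $p+1+j\le-hL/\tau\le-w$, as required. From now on $p\ge-2-hL/\tau$, so that $c(p)=c_0(p)$ and $|c(p)|\le1/8$.

**The local norm along the step.** Write $z_u=z(\theta-ua)$ and $y_u=h-\tau p_u$. Maximizing $\langle a,\cdot-z_u\rangle$ over the Dikin ellipsoid at $z_u$, which lies in $\mathcal X$, gives
$$\langle a,\nabla^2\psi(z_u)^{-1}a\rangle^{1/2}\le\gamma M-\langle a,z_u-x\rangle\le y_u .$$
By (B1), it follows that $0\le y_u'\le y_u^2$. Moreover,
$$0\le y_0\le h+hL+2\tau\le\frac1{250L}.$$
For $u\le L$, we obtain $y_u\le y_0/(1-uy_0)\le1/(249L)$. In particular,
$$\tau|q(p_u)|\le\tau|p_u|\le1/2000\qquad(0\le u\le L).\tag{10}$$

**Stability of $q$.** Let $\epsilon_0=e^{-2L}/(16L)$. The definition of $c_0$ gives
$$q'=\min\{1,\ 16L(|q|+\epsilon_0)\}.$$
Also $|p_u|\le1/8+|q(p_u)|$, so
$$|p_u'|\le y_u^2/\tau\le2h^2/\tau+\tau/16+4\tau q(p_u)^2 .$$
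Using $h^2/\tau=1/(1000L^3)$, $L\tau\le1/1000$ and (10), we find for $u\le L$ that
$$\Big|\frac d{du}q(p_u)\Big|\le\Big(\frac{32Lh^2}{\tau}+L\tau+\frac1{500}\Big)\big(|q(p_u)|+\epsilon_0\big)\le\frac{|q(p_u)|+\epsilon_0}{64}.$$
Set $Q=|q(p)|+\epsilon_0$. Gronwall's inequality gives
$$|q(p_{u\wedge L})-q(p)|\le Q\,(e^{u/64}-1)\qquad(u\ge0).\tag{11}$$

**First-order term.** We have
$$\mathbb E_\ell J=-\int_0^\infty e^{-u}q(p_{u\wedge L})\,du-w-\log(1+j).$$
By (11), the integral is within $Q/63$ of $q(p)$. We also have
$$j-(1+c(p))\big(w+\log(1+j)\big)\le-w+\phi(w).$$
For $|w|\le1/16$, this follows from $-w-\log(1-w)\le w^2$. For $|w|>1/16$, it follows from $j=0$ and $|c(p)|\le1/8$. Therefore
$$p-c(p)+j+(1+c(p))\,\mathbb E_\ell J\le-c_0(p)q(p)+\frac Q{56}-w+\phi(w).\tag{12}$$

**Second-order term.** From (10), (11) and $|\log(1+j)|\le2|w|$,
$$\tau|J|\le\frac{\ell+1}{1000},\qquad|J|\le(Q+|w|)(\ell+2)e^{\ell/64}.$$
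We use $e^y-1-y\le\frac12y^2e^{|y|}$, together with the elementary bound
$$\mathbb E\big[(\ell+2)^2e^{\ell/32+(\ell+1)/1000}\big]\le11 .$$
They give
$$(1+c(p))\,\frac{\mathbb E_\ell[e^{\tau J}-1-\tau J]}{\tau}\le13\tau(Q^2+w^2)\le\frac Q{56}+\frac{\phi(w)}3.\tag{13}$$
The last step uses $\tau Q\le1/1000$ and $\tau w^2\le\phi(w)/250$.

**Conclusion.** After adding (12) and (13), it remains to show that
$$Q/28-c_0(p)q(p)\le e^{-L}.$$
The numbers $c_0(p)$ and $q(p)$ have the same sign. If $|p|\le1/16$, then $Q=e^{2L(8|p|-1)}/(16L)\le e^{-L}$. If $|p|>1/16$, then $|c_0(p)|\ge1/16-e^{-L}\ge1/28$, so the expression is at most $\epsilon_0/28$. This proves the lemma. ∎
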